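# SHARP CONVERGENCE RATES OF SMOOTHING NEWTON CONTINUATION WITH AFFINELY INVARIANT BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua and Hien [*SIAM J. Optim.*, 25 (2015)] used the universal barrier to obtain a superlinearly convergent smoothing Newton continuation algorithm for variational inequalities over a class of definable sets. We determine how far this guarantee can be improved, for any rule that assigns self-concordant barriers of bounded parameter to convex sets in a continuous and affinely invariant way. For every such rule on $\mathbb R^3$, we construct a strongly monotone problem whose natural map is analytic and nonsingular at the solution, but on which the algorithm converges only linearly from certain starting points arbitrarily near the solution. For Hölder continuous rules, which include the universal, entropic, and canonical barriers, we construct such problems in $\mathbb R^5$ over semialgebraic sets with order of convergence arbitrarily close to one, and over a definable set with superlinear convergence of no order above one. We also prove matching upper bounds for smooth maps and convergent iterates with uniformly nonsingular Newton systems. Convergence is then superlinear over every proper convex set definable in any o-minimal structure. It has some order above one if the structure is polynomially bounded and the rule is Hölder continuous.

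**Key words.** variational inequalities, smoothing Newton continuation, universal barrier, order of convergence, o-minimal structures

**AMS subject classifications.** 90C33, 65K05, 90C51, 03C64

## 1. Introduction

Let $X\subset\mathbb R^n$ be a *proper* convex set, meaning that it is closed, has interior points, and contains no line. Given $F:\mathbb R^n\to\mathbb R^n$, the variational inequality $VI(X,F)$ asks for $x\in X$ with $\langle F(x),x'-x\rangle\ge0$ for all $x'\in X$. Its solutions correspond to the zeros of the natural map
$$G(x,y)=\big(x-\Pi_X(x-y),\ F(x)-y\big),$$
where $\Pi_X$ is the Euclidean projector. A barrier $f$ of $X$ smooths the projector through the equation
$$p(z,\mu)+\mu^2\nabla f(p(z,\mu))=z\quad(\mu>0),\qquad p(\cdot,0)=\Pi_X. \tag{1.1}$$
This construction is due to Chua and Li [6] for cones, and to Chua and Hien [5] in general.

Chua and Hien combined (1.1) with the algorithm of Hayashi, Yamashita, and Fukushima [8]. Under a nonsingularity assumption, they obtained superlinear convergence when $\nabla f$ is definable in an o-minimal structure, and some order $1+\gamma$ when the structure is polynomially bounded. To treat general sets they turned to the universal barrier, whose gradient they showed to be definable in $\mathbb R_{\rm an,exp}$ whenever $X$ is definable in $\mathbb R_{\rm an}^{\mathbb R_{\rm alg}}$. Since $\mathbb R_{\rm an,exp}$ is not polynomially bounded, this gives no order of convergence, even for semialgebraic $X$. The extension to all definable sets was left conditional on a conjecture of Kaiser.

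It is natural to expect more at a solution $(x^*,y^*)$ for which $\Pi_X$ is smooth near $x^*-y^*$. The classical failure of Newton's method for Lipschitz equations, due to Kummer [12], relies on nonsmoothness at the solution. For a related algorithm, Hien and Chua [9] proved quadratic convergence at points of differentiability of $\Pi_X$, using the standard barriers of polyhedra and of several matrix cones. They also observed that for a badly chosen barrier the Jacobians of $p$ may fail to converge at such a point, and asked whether a suitable barrier always exists [9, Remark 2.7].

We show that this expectation is false for the universal barrier, and that no other continuous, affinely invariant construction repairs it. We call such a construction an *invariant rule* (Definition 2.2). In all our examples $F$ is the gradient of a strongly convex quartic, and $G$ is analytic with nonsingular Jacobian at the solution. Newton's method without smoothing therefore converges quadratically near the solution. The table summarizes what happens with smoothing, where $e_k$ is the error of the $k$th iterate.

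| Assumption on $X$ | Upper bound (Theorem 5.4) | Example (Theorem 4.1) |
|---|---|---|
| semialgebraic near the solution | none claimed | $e_{k+1}\sim Ce_k$, in $\mathbb R^3$ |
| definable | superlinear | $e_{k+1}\sim Ce_k/(\log e_k)^2$, in $\mathbb R^5$ (†) |
| definable, polynomially bounded structure | some order $1+\gamma$ (†) | $e_{k+1}\sim Ce_k^q$ with $q$ arbitrarily near $1$, semialgebraic, in $\mathbb R^5$ (†) |

Entries marked (†) require the rule to be Hölder continuous. The examples concern suitably chosen starting points, which exist arbitrarily near the solution for all values of the algorithm's parameters. The upper bounds assume that $F$ has a locally Lipschitz derivative and that the iterates converge with uniformly nonsingular Newton systems. They do not require a definable barrier, so Kaiser's conjecture is not needed. The first example also shows that no invariant rule on $\mathbb R^3$ supplies the barriers asked for in [9].

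The cause of the slow convergence is that an invariant barrier cannot be local. Near a boundary point, its Hessian depends at leading order on distant parts of the face through that point. Accordingly, definability of $X$ near the solution is insufficient, while definability near the smallest face containing the solution suffices when that face is compact.

Lower bounds valid for all self-concordant barriers are known for path-following methods [1]; they concern global complexity rather than local rates. Our proofs use three older ideas: affine normalization of pointed convex sets, which goes back to Benzécri [2]; the nested-interval argument for topological horseshoes [11]; and the curve selection argument of Bolte, Daniilidis, and Lewis [3].

Section 2 collects background. Section 3 proves that invariant rules are not local, and section 4 derives the examples from this. Section 5 proves the upper bounds.

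### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbf J$ for Jacobians, $d_H$ for Hausdorff distance, and $\sigma_K$ for the support function of $K$. The polar of $X$ at $x\in\operatorname{int}X$ is
$$X^\sharp(x)=\{\theta:\langle\theta,x'-x\rangle\le1\text{ for all }x'\in X\}.$$
Its support function is the gauge of $X-x$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

## 2. Background

### 2.1. Self-concordant barriers

Let $f$ be a $\vartheta$-self-concordant barrier of a proper set $X$, and put $\|v\|_x=\langle\nabla^2f(x)v,v\rangle^{1/2}$. We use the following facts. The first three are in [15, Chapter 2] and [14, Chapter 4], and the last is in [5, section 3] and [9, Proposition 2.5].

- **(S1)** If $\|v\|_x<1$, then $x+v\in\operatorname{int}X$. If $x\pm v\in X$, then $\|v\|_x\le1+3\vartheta$. Hence the first three derivatives of $f$ at $x$ are bounded in terms of $\vartheta$ and $\operatorname{dist}(x,\partial X)$.
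- **(S2)** If $v$ is a recession direction of $X$, then $\|v\|_x\le-\langle\nabla f(x),v\rangle$.
- **(S3)** If a self-concordant function has Newton decrement $\lambda<1$ at $x$, then its minimizer lies within $\lambda/(1-\lambda)$ of $x$ in the local norm of that function at $x$.
- **(S4)** The map $p$ is $1$-Lipschitz in $z$ and $\sqrt\vartheta$-Lipschitz in $\mu$. Its Jacobian $\mathbf J_zp=(I+\mu^2\nabla^2f(p))^{-1}$ is $1/(4\mu)$-Lipschitz in $z$.

### 2.2. The algorithm

The smoothing and regularization parameters of [5, Algorithm 4.2] are always equal. We therefore set, for $w=(x,y)$,
$$H(w,\mu)=\big(x-p(x-y,\mu),\ F(x)+\mu x-y\big),\qquad N(w,\mu)=w-\mathbf J_wH(w,\mu)^{-1}H(w,\mu).$$

**ALGORITHM 2.1** ([5, Algorithm 4.2]). Choose $\beta,\kappa>0$, $0<\bar\eta\le\eta<1$, and $w_0$. Set $\mu_0=|G(w_0)|$. While $G(w_k)\neq0$, do the following.

1. If $|H(N(w_k,\mu_k),\mu_k)|\le\beta\eta^k$, take the *full step* $w_{k+1}=N(w_k,\mu_k)$. Otherwise apply Newton's method with line search to $H(\cdot,\mu_k)$, starting at $w_k$, until it finds $w_{k+1}$ with $|H(w_{k+1},\mu_k)|\le\beta\eta^k$.
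2. Set $\mu_{k+1}=\min\{\kappa|G(w_{k+1})|^2,\ \mu_0\bar\eta^{k+1}\}$.

The details of the line search play no role here.

### 2.3. Invariant rules

Let $\mathcal K$ be the space of compact convex sets in $\mathbb R^n$ that have interior points and contain $0$, with the Hausdorff metric. Polarity $K\mapsto K^\circ$ identifies $\mathcal K$ with the proper sets that have $0$ as an interior point.

**DEFINITION 2.2.** An *invariant rule* on $\mathbb R^n$ assigns to every proper $X$ a $\vartheta$-self-concordant barrier $f_X$, with $\vartheta$ independent of $X$, so that

1. $f_{TX}\circ T-f_X$ is constant for every invertible affine map $T$, and
2. the map $c(K)=\nabla f_{K^\circ}(0)$ is continuous on $\mathcal K$.

The rule is *Hölder*, with exponent $\alpha\in(0,1]$, if $c$ is $\alpha$-Hölder on each compact subset of $\mathcal K$.

The first condition gives
$$\nabla f_X(x)=c(X^\sharp(x)),\qquad c(AK)=A\,c(K)\quad\text{for invertible linear }A. \tag{2.1}$$

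**EXAMPLE 2.3** (universal barrier). The function $\log\operatorname{vol}X^\sharp(x)$ is an $n$-self-concordant barrier [13]. Here $c(K)$ is $n+1$ times the centroid of $K$ [15, section 2.5], so this is a Hölder rule with $\alpha=1$.

**EXAMPLE 2.4** (entropic and canonical barriers). Let $C\subset\mathbb R^{n+1}$ be the closed cone over $X\times\{1\}$. Let $\Phi_C$ be its entropic barrier [4, section 2.1] or its canonical barrier [7, 10], and put $f_X=\Phi_C(\cdot,1)$. Both choices are $(n+1)$-self-concordant and satisfy $\Phi_{AC}\circ A=\Phi_C-\log|\det A|$.

Both also satisfy $\Phi_C\ge\Phi_{C'}$ when $C\setminus\{0\}\subset\operatorname{int}C'$. For the entropic barrier, which is the conjugate of $\theta\mapsto\log\int_Ce^{\langle\theta,x\rangle}dx$, this is immediate. For the canonical barrier, compare the equations $2\Phi=\log\det\nabla^2\Phi$ at a minimizer of the $0$-homogeneous function $\Phi_C-\Phi_{C'}$.

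Suppose $d_H(K,K')\le\delta$ within a compact subset of $\mathcal K$. Then $K'$ lies strictly between two homothets of $K$ about its centroid, with ratios $1\pm O(\delta)$. By duality, the cone $C'$ lies strictly between two images of $C$ under linear maps $I+O(\delta)$. The two barriers thus differ by $O(\delta)$ near $0$, and by (S1) their gradients at $0$ differ by $O(\sqrt\delta)$. Both rules are therefore Hölder.

### 2.4. O-minimal structures

We use the following standard facts [16]. Sets described by first-order formulas in definable data are definable. Definable families of nonempty sets have definable selections. A definable function on $(0,1)$ is $C^1$ near $0$ and has a limit there in $[-\infty,\infty]$. If this limit is $0$ and the structure is polynomially bounded, then the function is $O(t^\gamma)$ for some $\gamma>0$.

## 3. Invariant rules are not local

Fix an invariant rule on $\mathbb R^{d+2}$, where $d\ge1$, and write $x=(u,h,s)\in\mathbb R^d\times\mathbb R\times\mathbb R$. Let $P=\{(u,h):2h\ge|u|^2\}$. For a closed set $S\subset\mathbb R^d$, define
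$$X_S=\overline{\operatorname{conv}}\Big((P\times[-1,1])\ \cup\ \{(a,\tfrac12|a|^2,\pm2):a\in S\}\Big),\qquad f_S=f_{X_S}.$$
Every $X_S$ lies between $X_\emptyset=P\times[-1,1]$ and $X_{\mathbb R^d}=P\times[-2,2]$. In particular, all these sets coincide in the slab $|s|\le1$.

For $\hat u\in\mathbb R^d$, $r>0$, and an orthogonal matrix $V$, consider the affine map
$$T(u,h,s)=\big(\hat u+rVu,\ \tfrac12|\hat u|^2+r\langle\hat u,Vu\rangle+r^2h,\ s\big). \tag{3.1}$$
It multiplies $2h-|u|^2$ by $r^2$ and carries $X_S$ onto $X_{\hat u+rVS}$. It therefore suffices to study the barriers at the points $o_s=(0,\frac12,s)$ with $|s|<1$.

By (S1), the first three derivatives of $f_S$ are bounded near $o_s$, uniformly in $S$. By (S1) and (S2),
$$-\partial_hf_S(o_s)\ \ge\ (\partial_h^2f_S(o_s))^{1/2}\ \ge\ 2. \tag{3.2}$$
With all derivatives taken at $o_s$, define
$$Q(S,s)=\frac1{-\partial_hf_S}\left(\nabla^2_{uu}f_S-\frac{\nabla^2_{uh}f_S\,(\nabla^2_{uh}f_S)^T}{\partial_h^2f_S}\right).$$
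This matrix is positive definite. It is locally bounded and locally Lipschitz in $s$, uniformly in $S$. We shall see that the Newton step uses $Q$ in place of the true curvature $I$ of $\partial P$.

**LEMMA 3.1.** *Fix $|s|<1$ and $R>0$. Suppose that $S$ and $S'$ both meet the ball $|v|\le R$, and that*
$$|\operatorname{dist}(v,S)-\operatorname{dist}(v,S')|\le\delta\quad\text{for }|v|\le1/\delta.$$
*Then the gradients and Hessians of $f_S$ and $f_{S'}$ at $o_s$ differ by $o(1)$ as $\delta\to0$, uniformly in $S$ and $S'$. For a Hölder rule they differ by $O(\delta^{\alpha/2})$.*

*Moreover, the gradient and Hessian of $f_S$ at $o_s$ tend to those of $f_\emptyset$ as $\operatorname{dist}(0,S)\to\infty$.*

*Proof.* Put $K_S=X_S^\sharp(o_s)\subset K_\emptyset$. Every interior point of $K_S$ has the form $\theta=(\lambda v,-\lambda,\tau)$ with $\lambda>0$. Computing the support function of $X_S$ shows that such a point belongs to $K_S$ exactly when
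$$\tfrac\lambda2(1+|v|^2)+\max\big\{|\tau|,\ 2|\tau|-\tfrac\lambda2\operatorname{dist}(v,S)^2\big\}-\tau s\le1. \tag{3.3}$$
In that case $\lambda(1+|v|^2)\le2$.

If $|v|\le1/\delta$, replacing $S$ by $S'$ changes the left side of (3.3) by at most $\lambda\delta(|v|+R)=O(\delta)$. Hence $\theta/(1+O(\delta))\in K_{S'}$.

If $|v|>1/\delta$, then $(\lambda v,\lambda)=O(\delta)$. Testing $\theta$ against $(a,\frac12|a|^2,\pm2)$, where $a\in S$ and $|a|\le R$, gives $2|\tau|-\tau s\le1+O(\delta)$. Hence $(0,0,\tau)/(1+O(\delta))\in K_{S'}$.

By symmetry, $d_H(K_S,K_{S'})=O(\delta)$. The polars at a nearby point $x$ are the images of these sets under $\theta\mapsto\theta/(1-\langle\theta,x-o_s\rangle)$. For $x$ in a fixed small ball about $o_s$, they are thus $O(\delta)$ apart and lie in a fixed compact subset of $\mathcal K$. By (2.1), the gradients differ on this ball by $o(1)$, or by $O(\delta^\alpha)$ for a Hölder rule. Since third derivatives are bounded, the Hessians at $o_s$ differ by at most a constant times the square root of that bound.

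Finally, (3.3) shows that each interior point of $K_\emptyset$ belongs to $K_S$ once $\operatorname{dist}(0,S)$ is large. So $K_S\to K_\emptyset$, and the same argument applies. ∎

For a unit vector $\nu$ and $\xi\in\mathbb R$, let $L_{\nu,\xi}=\{u:\xi+\langle\nu,u\rangle\le0\}$. The next theorem says that every rule misjudges the curvature for one of these half-spaces.

**THEOREM 3.2.** *There are $s^*\in(-1,1)$ and a continuous function $m:\mathbb R\to(-1,\infty)$ such that*
$$Q(L_{\nu,\xi},s^*)=I+m(\xi)\,\nu\nu^T\quad\text{for all }\nu,\xi.$$
*The function $m$ tends to $0$ at $\pm\infty$ and takes a negative value.*

*Proof.* By (3.1), it is enough to treat $\nu=(1,0,\dots,0)$. Put $L=L_{\nu,0}$.

Each map (3.1) that preserves $L$ changes $f_L$ by a constant. For an involution the constant is zero. This applies to reflections in hyperplanes parallel to $\nu$, and hence to translations orthogonal to $\nu$. For dilations the constant is a continuous additive function of $\log r$. Writing $D=2h-|u|^2$, we obtain
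$$f_L(u,h,s)=-b\log D+W(u_1/\sqrt D,\,s)\qquad(D>0,\ |s|<1)$$
for some constant $b$ and some $C^3$ function $W$. In the same way, $f_\emptyset$ and $f_{\mathbb R^d}$ depend only on $(D,s)$. For these two barriers, $\nabla_uf(o_s)=0$ and $Q=I$.

Up to a constant, $f=f_{L_{\nu,\xi}}$ equals $-b\log D+W((\xi+u_1)/\sqrt D,s)$. Let primes denote derivatives of $W(\xi,s)$ in $\xi$. At $o_s$ we find
$$\nabla_uf=W'\nu,\qquad-\partial_hf=2b+\xi W',\qquad\partial_h^2f=4b+3\xi W'+\xi^2W'',$$
$$\nabla^2_{uh}f=-(W'+\xi W'')\nu,\qquad\nabla^2_{uu}f=(2b+\xi W')I+W''\nu\nu^T.$$
Hence $Q=I+m\nu\nu^T$, where
$$m=\frac{(4b+\xi W')W''-(W')^2}{(-\partial_hf)(\partial_h^2f)}. \tag{3.4}$$
The denominator is positive by (3.2), and $m>-1$ because $Q$ is positive definite.

By Lemma 3.1, the gradient and Hessian of $f$ at $o_s$ tend to those of $f_\emptyset$ as $\xi\to+\infty$, and to those of $f_{\mathbb R^d}$ as $\xi\to-\infty$. So $W'$ and $m$ tend to $0$ at both ends.

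Suppose that $W'$ vanished on all of $\mathbb R\times(-1,1)$. Then $\partial_sW$ would not depend on $\xi$, and the two limits would give $\partial_sf_\emptyset(o_s)=\partial_sf_{\mathbb R^d}(o_s)$ for all $|s|<1$. This is impossible: as $s\to1$, the value $f_\emptyset(o_s)$ tends to infinity while $f_{\mathbb R^d}(o_s)$ stays bounded.

Thus, for some $s^*$, the function $|W'(\cdot,s^*)|$ attains a positive maximum. There $W''=0$, and (3.4) gives $m<0$. ∎

Put $\rho=-m/(6+2m)$ and $\rho_{\max}=\max\rho>0$. For $Q=Q(L_{\nu,\xi},s^*)$ we then have
$$\tfrac12(2I+Q)^{-1}(I-Q)=\rho(\xi)\,\nu\nu^T. \tag{3.5}$$
Since $\rho$ vanishes at infinity, whenever $0<\rho_-<\rho_+\le\rho_{\max}$ there is a compact interval $\Xi$ that $\rho$ maps onto $[\rho_-,\rho_+]$, endpoints to endpoints. We call $\Xi$ a *window* for $[\rho_-,\rho_+]$.

## 4. Lower bounds

Call $VI(X,F)$ *regular* if $X$ is proper, $F$ is the gradient of a strongly convex polynomial, and $G$ is real analytic near its unique zero $w^*=(x^*,y^*)$, with $\mathbf JG(w^*)$ nonsingular. Put $e_k=|w_k-w^*|$.

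**THEOREM 4.1.** *Run Algorithm 2.1 with the barriers of an invariant rule on $\mathbb R^n$. In each case below there is a regular problem with the following property. For every choice of the algorithm's parameters, there are starting points arbitrarily near $w^*$ from which all steps are full steps and $e_k\to0$ at the stated rate.*

(a) *Let $n=3$. Then $X$ agrees with a semialgebraic set near $x^*$, and $e_{k+1}/e_k\to\bar\rho$. The limit $\bar\rho$ may be any prescribed number in $(0,\min\{\rho_{\max},\bar\eta\})$.*

(b) *Let $n=5$, and let the rule be Hölder. Then $X$ is definable in the real exponential field, and $e_{k+1}\sim Ce_k/(\log e_k)^2$ for some $C>0$.*

(c) *Let $n=5$, let the rule be Hölder with exponent $\alpha$, and let $q$ be rational with $1<q<\sqrt{1+\alpha/6}$. Then $X$ is semialgebraic, and $e_{k+1}\sim Ce_k^q$ for some $C>0$.*

*In all cases $|x_k-x^*|\sim e_k/\sqrt5$.*

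The proof occupies the rest of this section.

### 4.1. The problems

From now on we measure the coordinate $s$ from $s^*$. Thus we take $X=X_S-(0,0,s^*)$, where $S=-S$ will be chosen later, and we abbreviate $Q(\cdot,s^*)$ to $Q(\cdot)$. Let $f=f_X$, and let
$$F=\nabla\Big(h+|x|^2+\tfrac12h|u|^2+\tfrac14|x|^4\Big).$$
With $y^*=(0,1,0)$, this reads
$$F(x)=y^*+2x+(hu,\tfrac12|u|^2,0)+|x|^2x.$$
We have $\mathbf JF(x)\succeq(2-2|x|+|x|^2)I\succeq I$. The zero of $G$ is $w^*=(0,y^*)$.

Near $z^*=-y^*$, the projector onto $X$ equals the projector onto $P\times\mathbb R$. It is given by $(z_u/(1+\lambda),\,z_h+\lambda,\,z_s)$, where $\lambda$ is the root near $1$ of $2(z_h+\lambda)(1+\lambda)^2=|z_u|^2$. So it is analytic, and
$$\Pi_X(z)=(\tfrac12z_u,0,z_s)+O(|z-z^*|^2). \tag{4.1}$$
Since $\mathbf JF(0)=2I$, the matrix $\mathbf JG(w^*)$ is nonsingular. The problem is therefore regular, and $|G(w)|\asymp|w-w^*|$ near $w^*$.

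### 4.2. The Newton step

Given $w=(x,y)$ and $\mu>0$, put
$$\hat x=(\hat u,\hat h,\hat s)=p(x-y,\mu),\qquad r=(2\hat h-|\hat u|^2)^{1/2},$$
$$\hat y=\hat x-(x-y)=-\mu^2\nabla f(\hat x),\qquad M=\mu^2\nabla^2f(\hat x).$$
The Newton equations for $(x^+,y^+)=N(w,\mu)$ are
$$y^+=\hat y-M(x^+-\hat x),\qquad y^+=F(x)+\mathbf JF(x)(x^+-x)+\mu x^+. \tag{4.2}$$
Since $\mathbf JF(x)+\mu I+M\succeq I$, they have a unique solution, and
$$|x^+-\hat x|\le|\hat y-F(x)-\mathbf JF(x)(\hat x-x)-\mu\hat x|. \tag{4.3}$$

For $w\ne w^*$, we write $\hat u(w)$, $r(w)$, and $w^+$ for the quantities $\hat u$, $r$, and $N(w,\mu)$ at $\mu=\kappa|G(w)|^2$. They depend continuously on $w$. We also set $\hat u(w^*)=0$. By (4.1) and (S4),
$$\hat u(w)=\tfrac12(x-y)_u+O(|w-w^*|^2). \tag{4.4}$$

**LEMMA 4.2.** *Let $e=|w-w^*|\to0$, $\hat u=\hat u(w)$, $r=r(w)$, and $Q=Q((S-\hat u)/r)$. Then $r\asymp e^2$ and*
$$\hat u(w^+)=\tfrac12(2I+Q)^{-1}(I-Q)\,\hat u+O(e^2), \tag{4.5}$$
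$$|x^+|=2|\hat u(w^+)|+O(e^2),\qquad|w^+-w^*|=2\sqrt5\,|\hat u(w^+)|+O(e^2). \tag{4.6}$$

*Proof.* We have $\mu\asymp e^2$, $\hat x=O(e)$, and $\hat y=y^*+O(e)$. By (4.3) and (4.2), the difference $\delta=x^+-\hat x$ is $O(e)$, and
$$y^+=y^*+2x^++O(e^2). \tag{4.7}$$

Let $T$ be the map (3.1) with $V=I$, let $A$ be its linear part, and put $\tilde f=f\circ T$. Up to a constant, $\tilde f$ is the barrier associated with $(S-\hat u)/r$. Subscripts on $\tilde f$ denote derivatives at $T^{-1}\hat x=(0,\frac12,\hat s)$; they are all $O(1)$. We have
$$A^Ty=\big(r(y_u+y_h\hat u),\ r^2y_h,\ y_s\big),\qquad A^{-1}\delta=(\delta_u/r,\ \delta'/r,\ \delta_s),$$
where $\delta'=(\delta_h-\langle\hat u,\delta_u\rangle)/r$.

The identity $A^T\hat y=-\mu^2\nabla\tilde f$ gives
$$r^2\hat y_h=-\mu^2\tilde f_h,\qquad\hat y_s=-\mu^2\tilde f_s. \tag{4.8}$$
By (3.2), it follows that $r\asymp\mu$ and $\mu^2/r^2=(1+O(e))/(-\tilde f_h)$.

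The first equation of (4.2) becomes
$$A^Ty^++\mu^2\nabla\tilde f+\mu^2\nabla^2\tilde f\,A^{-1}\delta=0.$$
Since $y_h^+-\hat y_h=O(e)$, its $h$-row gives
$$\langle\tilde f_{uh},\delta_u\rangle+\tilde f_{hh}\delta'=O(re).$$
In particular $\delta'=O(e)$. Its $u$-row, divided by $r$ and combined with (4.7), gives
$$2u^++\hat u+\frac{\mu^2}{r^2}\big(\tilde f_{uu}\delta_u+\tilde f_{uh}\delta'\big)=O(e^2).$$
Eliminating $\delta'$ and using $\hat s=O(e)$, we obtain
$$2u^++\hat u+Q(u^+-\hat u)=O(e^2). \tag{4.9}$$

The $s$-row gives $y_s^+=O(e^2)$, so $s^+=O(e^2)$ by (4.7). Also $h^+=\hat h+\langle\hat u,\delta_u\rangle+r\delta'=O(e^2)$. Finally, (4.4) and (4.7) give $\hat u(w^+)=-\frac12u^++O(e^2)$. Together with (4.7) and (4.9), these estimates prove (4.5) and (4.6). ∎

The first step of the algorithm is different, because $\mu_0=|G(w_0)|$. The nonlinear terms of $F$ were included only to steer this step.

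**LEMMA 4.3.** *For each small $\mu>0$ there is a continuous family $w_0(\omega)=w^*+O(\mu)$, indexed by $\omega\in\mathbb R^d$ with $|\omega|\le2$, such that $|G(w_0(\omega))|=\mu$ and the point $w_1(\omega)=N(w_0(\omega),\mu)$ satisfies*
$$w_1(\omega)=w^*+O(\mu^2),\qquad\hat u(w_1(\omega))=(\mu/20)^2\omega+O(\mu^3).$$

*Proof.* We take $w_0=(x_0,x_0+y^*)$, so that $\hat x=p(z^*,\mu)$ does not depend on $x_0$. Since $S=-S$, the barrier is even in $u$. Hence $\hat u=\hat y_u=0$, and $M$ does not couple $u$ with $(h,s)$. We have $\hat y=y^*+\hat x$ and $\hat x=O(\mu)$. The identities (4.8) hold here too, and they improve this to $\hat x=O(\mu^2)$.

Put
$$h_0=\mu/20,\qquad u_0=2h_0(2I+M_{uu})(I+M_{uu})^{-1}\omega.$$
Then $|(u_0,h_0)|<\mu/2$. The map $x_0\mapsto G(w_0)$ is a polynomial equal to $(x_0,x_0)+O(|x_0|^2)$. After rescaling by $\mu$, the implicit function theorem gives $s_0\in(0,\mu)$, continuous in $\omega$, for which $|G(w_0)|=\mu$.

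By (4.3), $x_1=O(\mu^2)$. The two equations (4.2) then give
$$y_{1,u}=-M_{uu}u_1,\qquad y_1=y^*+2x_1-(h_0u_0,\tfrac12|u_0|^2,0)+O(\mu^3).$$
Hence
$$(x_1-y_1)_u=(I+M_{uu})(2I+M_{uu})^{-1}h_0u_0+O(\mu^3)=2h_0^2\omega+O(\mu^3),$$
and (4.4) completes the proof. ∎

Call $w$ *tangential* if $0<|w-w^*|\le\Lambda|\hat u(w)|$. We fix $\Lambda\ge5$ so large that $w_1(\omega)$ is tangential for $1\le|\omega|\le2$ and small $\mu$. At tangential points near $w^*$ we have $r(w)\asymp|\hat u(w)|^2$. By (4.6), $w^+$ is again tangential if $|\hat u(w)|^2=o(|\hat u(w^+)|)$.

**LEMMA 4.4.** *Suppose that certain compact paths of tangential points are designated as* crossings*, and that*

1. *for all small $\mu$, some path $\omega\mapsto w_1(\omega)$ is a crossing;*
2. *the image of each crossing under $w\mapsto w^+$ has a subpath that is a crossing, called its* successor*;*
3. *$|\hat u(w^+)|\le\bar\eta|\hat u(w)|$ on each crossing.*

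*Then there are starting points arbitrarily near $w^*$ from which Algorithm 2.1 takes only full steps, $w_{k+1}=w_k^+$ for $k\ge1$, and $w_1,w_2,\dots$ lie on successive crossings.*

*Proof.* Successive crossings determine nested compact parameter intervals. A point common to all of them gives $w_0$, $w_1$, and a sequence $w_{k+1}=w_k^+$ lying on these crossings. By the third hypothesis, $e_k=O(\mu^2\bar\eta^{k-1})$ for $k\ge1$.

Put $\mu_0=\mu$ and $\mu_k=\kappa|G(w_k)|^2$ for $k\geq1$. For small $\mu$ we have $\mu_k\le\mu_0\bar\eta^k$ for all $k$, and
$$|H(w_{k+1},\mu_k)|=O(e_{k+1}+\mu_k)=O(\mu\bar\eta^k)\le\beta\eta^k.$$
So the algorithm generates exactly this sequence. ∎

To find crossings we use an elementary fact. If a continuous function on a path runs from one side of a compact interval $\Xi$ to the other, then it maps some subpath onto $\Xi$, endpoints to endpoints. We say that it *traverses* $\Xi$ on that subpath.

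### 4.3. Proof of Theorem 4.1(a)

Let $d=1$, $a_j=(2j)^{-2}$, and
$$S=\{0\}\cup\bigcup_{j\ge1}\{u:(2j+1)^{-2}\le|u|\le a_j\}.$$
Choose $0<\rho_-<\bar\rho<\rho_+<\min\{\rho_{\max},\bar\eta\}$ and a window $\Xi$ for $[\rho_-,\rho_+]$. A crossing is a path of tangential points near $w^*$ on which, for some large $j$, the function
$$\xi_j=(\hat u-a_j)/r$$
traverses $\Xi$. On such a path, $r\asymp a_j^2$ and $\hat u=a_j+O(a_j^2)$.

Within a distance of order $a_j^{3/2}$ from $a_j$, the set $S$ is the half-line $u\le a_j$. So $(S-\hat u)/r$ agrees with $L_{1,\xi_j}$ on a ball whose radius tends to infinity with $j$. Lemma 3.1, (3.5), and (4.5) give
$$\hat u(w^+)=(\rho(\xi_j)+o(1))\,a_j\qquad(j\to\infty).$$
Thus $w^+$ is tangential, and the third hypothesis of Lemma 4.4 holds.

Since $a_{j+1}/a_j\to1$, we can choose $j'$ with $a_{j'}=(\bar\rho+o(1))a_j$. Then
$$\xi_{j'}(w^+)=\big(\rho(\xi_j(w))-\bar\rho+o(1)\big)\frac{a_j}{r(w^+)},\qquad r(w^+)\asymp a_j^2.$$
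At the two ends of the path, this quantity has opposite signs and magnitude of order $1/a_j$. It therefore traverses $\Xi$ on a subpath, which we take as the successor.

For the first hypothesis, use $\omega\in[1,2]$ in Lemma 4.3, and choose $j$ with $a_j\sim\frac32(\mu/20)^2$. At the ends of this path, $\xi_j$ has opposite signs and magnitude of order $\mu^{-2}$, so a subpath is a crossing.

Lemma 4.4 now gives iterates with $\hat u(w_{k+1})/\hat u(w_k)\to\bar\rho$. The assertions about the errors follow from (4.6). ∎

### 4.4. Proof of Theorem 4.1(b) and (c)

A definable set $S$ cannot oscillate as in (a). We use instead the following consequence of (3.5): near a boundary point of $S$ with normal $\nu$, the next iterate points along $\nu$ and has size proportional to $\langle\nu,\hat u\rangle$. We arrange six slightly curved surfaces so that each one sends the iterate to the next.

**The set.** Let $d=3$. For small $t>0$, put
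$$\psi(t)=\begin{cases}1/\log(1/t)&\text{in case (b)},\\ t^\gamma,\ \ \gamma=q-1,&\text{in case (c)},\end{cases}\qquad\chi(t)=t^2\psi'(t),\qquad\varphi(t)=\psi(\rho_0\chi(t)),$$
where $\rho_0=\rho_{\max}/2$. Thus $\chi(t)=t/(\log t)^2$ in case (b), and $\chi(t)=\gamma t^q$ in case (c). In both cases $t\psi'\to0$, $\varphi'=O(\psi')$, and $\psi'',\varphi''=O(t^{-2})$. For a small $t_0>0$, define
$$g(u)=u_2+u_3\varphi(u_1)-u_1\psi(u_1),$$
$$\Sigma=\{0\}\cup\{u:0<u_1\le t_0,\ |u_2|\le u_1/2,\ |u_3|\le u_1/2,\ g(u)\le0\}.$$

Let $\pi(v_1,v_2,v_3)=-(v_3,v_1,v_2)$, so that $\pi^3=-I$, and put $S=\bigcup_{i=0}^5\pi^i\Sigma$. The six pieces lie in cones about the six coordinate half-axes, and these cones meet only at $0$. The set $S$ is closed, and $S=-S$. By Carathéodory's theorem, $X$ is definable in the real exponential field in case (b) and semialgebraic in case (c). The map $w\mapsto w^+$ commutes with the action of $\pi$ on the $u$-components.

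**The crossings.** Let $\Xi$ be a window for $[\rho_{\max}/10,\rho_{\max}]$. We fix first a small $\epsilon>0$, and then a much smaller $t_1>0$. Call a tangential point *admissible* if $\hat u=(t,\hat u_2,\hat u_3)$ with $0<t\le t_1$ and $|\hat u_2|,|\hat u_3|\le\epsilon t$. At such a point, put
$$\xi=\frac{g(\hat u)}{r|\nabla g(\hat u)|},\qquad\nu=\frac{\nabla g(\hat u)}{|\nabla g(\hat u)|}.$$
A crossing is a path of admissible points on which $\xi$ traverses $\Xi$, or the image of such a path under a power of $\pi$. Below, $o(1)$ denotes a quantity that tends to $0$ with $t+(|\hat u_2|+|\hat u_3|)/t$, uniformly for $\xi\in\Xi$.

**One step.** Let $w$ be admissible with $\xi\in\Xi$. On the ball of radius $t/10$ about $\hat u$, we have $S=\{g\le0\}$ and $\nabla^2g=O(1/t)$. Moreover,
$$\nabla g(\hat u)=\big(-(\psi(t)+t\psi'(t))(1+o(1)),\ 1,\ \varphi(t)\big)=(0,1,0)+o(1).$$
Since $r\asymp t^2$, for $|U|\le3t^{-1/3}$ we get
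$$\frac{g(\hat u+rU)}{r|\nabla g(\hat u)|}=\xi+\langle\nu,U\rangle+O(t^{1/3}).$$
Hence the distance functions of $(S-\hat u)/r$ and $L_{\nu,\xi}$ differ by $O(t^{1/3})$ on the ball of radius $t^{-1/3}$. Write $\rho=\rho(\xi)$. Lemma 3.1, (3.5), and (4.5) give
$$\hat u(w^+)=\rho\,\langle\nu,\hat u\rangle\,\nu+O(t^{1+\alpha/6}).$$
Because $g(\hat u)=O(t^2)$, we also have
$$\langle\nabla g(\hat u),\hat u\rangle=g(\hat u)-\chi(t)+\hat u_3t\varphi'(t)=-\chi(t)(1+o(1)).$$

Put $v=\pi^{-1}\hat u(w^+)$ and $\iota=t^{1+\alpha/6}/\chi(t)$. Then $\iota\to0$ as $t\to0$, and
$$v_1=\rho\chi(t)(1+o(1)), \tag{4.10}$$
$$\frac{v_2}{v_1}=\varphi(t)+O(\iota),\qquad\frac{v_3}{v_1}=-(\psi(t)+t\psi'(t))(1+o(1))+O(\iota). \tag{4.11}$$
If $t_1$ is small enough, then $\pi^{-1}w^+$ is admissible and the third hypothesis of Lemma 4.4 holds.

**The successor.** By (4.11),
$$\frac{g(v)}{v_1}=\varphi(t)-\psi(v_1)+\frac{v_3}{v_1}\varphi(v_1)+O(\iota).$$
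In case (c), the condition $q^2<1+\alpha/6$ says that $\iota=o(\chi(t)^\gamma)$. Also $\varphi(v_1)=o(\chi(t)^\gamma)$. Hence
$$g(v)/v_1=\chi(t)^\gamma\big(\rho_0^\gamma-\rho^\gamma+o(1)\big). \tag{4.12}$$
In case (b), put $\ell=\log(1/t)$. Then
$$\varphi(t)-\psi(v_1)=\frac{\log(\rho_0/\rho)+o(1)}{\ell^2},\qquad\frac{v_3}{v_1}\varphi(v_1)=-\frac{1+o(1)}{\ell^2},\qquad\iota=o(\ell^{-2}).$$
Hence
$$g(v)/v_1=\ell^{-2}\big(\log(\rho_0/\rho)-1+o(1)\big). \tag{4.13}$$

Apart from the $o(1)$ term, each bracket is strictly decreasing in $\rho$. It vanishes at $\rho^*=\rho_0$ in (4.12), and at $\rho^*=\rho_0\exp(-1)$ in (4.13). Both values lie strictly between $\rho_{\max}/10$ and $\rho_{\max}$.

We have $r(w^+)\asymp v_1^2$, and $v_1$ is of smaller order than the factors $\chi(t)^\gamma$ and $\ell^{-2}$ in the respective cases. Consequently $\xi(\pi^{-1}w^+)$ has opposite signs at the two ends of a crossing, and its magnitude there is as large as we please. This provides the successor. The same formulas show that
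$$\xi(\pi^{-1}w^+)\in\Xi\quad\Longrightarrow\quad\rho=\rho^*+o(1). \tag{4.14}$$

**The orbit.** In Lemma 4.3, take $\omega=(1,\omega_2,0)$ with $|\omega_2|\le\epsilon/2$. For small $\mu$, the points $w_1(\omega)$ are admissible, and $g(\hat u)/t\to\omega_2$ as $\mu\to0$. Since $r\asymp t^2$, a subpath is a crossing. So Lemma 4.4 applies.

Let $t_k$ be the first coordinate of $\pi^{-(k-1)}\hat u(w_k)$. By (4.11), the $o(1)$ terms tend to $0$ along the orbit. Thus (4.10) and (4.14) give $t_{k+1}\sim\rho^*\chi(t_k)$. By (4.6), $e_k\sim2\sqrt5\,t_k$ and $|x_k|\sim2t_k$. This proves (b) and (c). ∎

## 5. Matching upper bounds

Fix an invariant rule on $\mathbb R^n$, a proper set $X$ with barrier $f=f_X$, and an o-minimal structure. Let $\bar z\in\mathbb R^n$, $\bar x=\Pi_X(\bar z)$, and $\bar y=\bar z-\bar x$.

We say that $X$ is *definable along the face of $\bar x$* in either of two situations:

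- $X$ is definable. We then put $Y=X$.
- There is a compact convex definable set $U$, whose interior contains the smallest face of $X$ containing $\bar x$, such that $Y=X\cap U$ is definable.

We assume this in Lemmas 5.1 and 5.2.

**LEMMA 5.1.** *There is a definable function $\varepsilon\geq0$ on $\operatorname{int}Y$, tending to $0$ as $x\to\bar x$, such that*
$$0\le\sigma_{Y^\sharp(x)}(v)-\sigma_{X^\sharp(x)}(v)\le\varepsilon(x)\,\sigma_{Y^\sharp(x)}(-v)\quad\text{for all }v.$$

*Proof.* If $Y=X$, take $\varepsilon=0$. Otherwise put
$$\varepsilon(x)=\sup\{\lambda\ge0:\ x+\lambda(x-x')\in Y\text{ for some }x'\in Y\cap\partial U\}.$$
If $\varepsilon$ did not tend to $0$, compactness would place $\bar x$ in the relative interior of a segment of $X$ with an endpoint on $\partial U$. That endpoint would belong to the smallest face containing $\bar x$, contrary to the choice of $U$.

The first inequality holds because $Y\subset X$. Suppose it is strict, and scale $v$ so that $\sigma_{Y^\sharp(x)}(v)=1$. Then $x+v\in Y\cap\partial U$, so $\varepsilon(x)\sigma_{Y^\sharp(x)}(-v)\ge1$. This gives the second inequality. ∎

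Let $\mathcal K_0\subset\mathcal K$ be the compact set of bodies whose widths all lie in $[\frac12,\sqrt n]$, and let $C_0=\max_{\mathcal K_0}|c|$. Let $Z$ be the set of tuples $\zeta=(x,y,\mu,B)$, with $x\in\operatorname{int}Y$, $y\in\mathbb R^n$, $\mu>0$, and $B$ an invertible matrix, such that

- all widths of $K_\zeta=B^TY^\sharp(x)$ lie in $[1,\sqrt n]$, and
- the vector $y_\zeta=B^Ty/\mu^2$ has norm at most $C_0$.

The set $Z$ is definable, because the barrier enters only through the number $C_0$. Put
$$\Delta(\zeta)=(x-\bar x,\ y-\bar y,\ \mu),\qquad d(\zeta,\zeta')=d_H(K_\zeta,K_{\zeta'})+|y_\zeta-y_{\zeta'}|.$$
The next lemma says that one can move almost radially towards $(\bar x,\bar y,0)$ while hardly changing the normalized data.

**LEMMA 5.2.** *There is a positive definable function $\omega$, with $\omega(t)\to0$ as $t\to0$, that has the following property. For all $\zeta\in Z$ and $\lambda\in(0,\frac12]$, with $t=|\Delta(\zeta)|$, some $\zeta'\in Z$ satisfies*
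$$|\Delta(\zeta')-(1-\lambda)\Delta(\zeta)|\le\omega(t)\lambda t,\qquad d(\zeta,\zeta')\le\omega(t). \tag{5.1}$$

*Proof.* Define
$$\omega_0(\zeta,\lambda)=\inf_{\zeta'\in Z}\left\{\frac{|\Delta(\zeta')-(1-\lambda)\Delta(\zeta)|}{\lambda|\Delta(\zeta)|}+d(\zeta,\zeta')\right\}.$$
Taking $\zeta'=\zeta$ shows that $\omega_0\le1$. Let $\omega(t)$ be $t$ plus the supremum of $\omega_0$ over $|\Delta(\zeta)|=t$ and $\lambda\in(0,\frac12]$, with $\sup\emptyset=0$. This function is definable and gives (5.1).

Suppose its limit at $0$ is positive. Then there is a definable curve $(\zeta(t),\lambda(t))$, with $|\Delta(\zeta(t))|=t$, along which $\omega_0$ stays away from $0$. The quotient $\Delta(\zeta(t))/t$ has a finite limit. By l'Hôpital's rule, the derivative of $\Delta(\zeta(t))$ has the same limit. Hence
$$\Delta\big(\zeta((1-\lambda)t)\big)-(1-\lambda)\Delta(\zeta(t))=o(\lambda t)$$
uniformly for $\lambda\in(0,\frac12]$.

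The bounded definable functions $y_{\zeta(t)}$ and $\sigma_{K_{\zeta(t)}}(v)$ converge as $t\to0$. The support functions are uniformly Lipschitz, so $K_{\zeta(t)}$ converges in the Hausdorff metric. The choice $\zeta'=\zeta((1-\lambda(t))t)$ now shows that $\omega_0\to0$ along the curve, a contradiction. ∎

**THEOREM 5.3.** *If $X$ is definable along the face of $\bar x$, then as $z\to\bar z$ and $\mu\downarrow0$,*
$$p(z,\mu)-\bar x-\mathbf J_zp(z,\mu)(z-\bar z)=o(|z-\bar z|)+O(\mu).$$
*If the structure is polynomially bounded and the rule is Hölder, then $o(|z-\bar z|)$ can be replaced by $O(|z-\bar z|^{1+\gamma})$ for some $\gamma>0$.*

*Proof.* Put $x=p(z,\mu)$, $y=z-x=\mu^2\nabla f(x)$, and $J=\mathbf J_zp(z,\mu)$. Near $(\bar z,0)$ we have $x\in\operatorname{int}Y$. John's theorem, applied to the difference body of $Y^\sharp(x)$, provides $B$ such that all widths of $B^TY^\sharp(x)$ lie in $[1,\sqrt n]$. By Lemma 5.1,
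$$d_H\big(B^TX^\sharp(x),\,B^TY^\sharp(x)\big)\le\sqrt n\,\varepsilon(x),$$
so $B^TX^\sharp(x)\in\mathcal K_0$. By (2.1), the tuple $\zeta=(x,y,\mu,B)$ has $y_\zeta=c(B^TX^\sharp(x))$, and therefore belongs to $Z$. The number $t=|\Delta(\zeta)|$ satisfies $\mu\le t=O(|z-\bar z|+\mu)$.

Let $\varpi$ be the modulus of continuity of $c$ on $\mathcal K_0$, and define $\delta>0$ by
$$\delta^2=\omega(t)+\varpi\Big(\omega(t)+2\sqrt n\sup_{|x'-\bar x|\le t}\varepsilon(x')\Big).$$
Then $\delta\to0$. Under the additional hypotheses, $\delta=O(t^\gamma)$ for some $\gamma>0$.

Apply Lemma 5.2 with $\lambda=\delta\mu/t$ to obtain $\zeta'=(x',y',\mu',B')$, and put $z'=x'+y'$. For small $t$, (5.1) gives $|\Delta(\zeta')|\le t$, $z'-z=O(\delta\mu)$, and $\mu'\sim\mu$. The second part of (5.1), together with Lemma 5.1 and (2.1), gives
$$\Big|B'^T\Big(\frac{y'}{\mu'^2}-\nabla f(x')\Big)\Big|\le|y_{\zeta'}-y_\zeta|+\big|c(B^TX^\sharp(x))-c(B'^TX^\sharp(x'))\big|\le\delta^2.$$

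By (S1), $\|B'v\|_{x'}\ge\max_\pm\sigma_{X^\sharp(x')}(\pm B'v)\ge|v|/4$. The self-concordant function $f+|\cdot-z'|^2/(2\mu'^2)$ therefore has Newton decrement at most $4\delta^2$ at $x'$. Its minimizer is $p(z',\mu')$, and its local norm dominates $|\cdot|/\mu'$. Using (S3) and then (S4), we get
$$x'=p(z',\mu')+O(\delta^2\mu)=x+J(z'-z)+O(\delta^2\mu+|\mu'-\mu|).$$

By (5.1), the differences $x'-x$, $z'-z$, and $\mu'-\mu$ equal $-\lambda(x-\bar x)$, $-\lambda(z-\bar z)$, and $-\lambda\mu$, respectively, up to $O(\delta\lambda t)$. Also $\delta^2\mu=\delta\lambda t$. Dividing by $\lambda$ gives
$$x-\bar x-J(z-\bar z)=O(\delta t+\mu),$$
which proves both assertions. ∎

The passage from this estimate to the algorithm follows [5, section 4].

**THEOREM 5.4.** *Let $X$ be proper, and let $F$ have a locally Lipschitz derivative. Suppose that Algorithm 2.1, run with the barrier of an invariant rule, generates an infinite sequence converging to a zero $w^*=(x^*,y^*)$ of $G$, and that the inverses of $\mathbf J_wH(w_k,\mu_k)$ are bounded.*

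*If $X$ is definable along the face of $x^*$ in some o-minimal structure, then all but finitely many steps are full steps, and $e_{k+1}=o(e_k)$. If moreover the structure is polynomially bounded and the rule is Hölder, then $e_{k+1}=O(e_k^{1+\gamma})$ for some $\gamma>0$.*

*Proof.* We have $\mu_k=O(e_k^2)$. Theorem 5.3 at $\bar z=x^*-y^*$ and Taylor's formula for $F$ give
$$H(w_k,\mu_k)-\mathbf J_wH(w_k,\mu_k)(w_k-w^*)=o(e_k).$$
So $N_k=N(w_k,\mu_k)$ satisfies $|N_k-w^*|=o(e_k)$. Under the additional hypotheses the bound is $O(e_k^{1+\gamma})$, where we may take $\gamma\le1$. It follows that
$$e_k=O(|N_k-w_k|)=O(|H(w_k,\mu_k)|)=O\big(|H(w_k,\mu_{k-1})|+\mu_{k-1}+\mu_k\big)=O(\eta^k).$$
Hence $|H(N_k,\mu_k)|=o(e_k)=o(\eta^k)$, and $N_k$ is accepted for all large $k$. ∎

## 6. Conclusion

For the universal barrier, and for every other Hölder invariant rule, Theorem 4.1 shows that Theorem 5.4 is sharp in three respects, even on regular problems. Definability along the face cannot be weakened to definability near the solution. Polynomial boundedness cannot be dropped from the statement about order. No positive exponent $\gamma$ works for all semialgebraic sets in $\mathbb R^5$.

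Two questions remain.

1. Our starting points come from a nested-interval construction. Can slow convergence on a regular problem occur for a set of starting points of positive measure?
2. Our semialgebraic examples use five dimensions. What is the least dimension in which the universal barrier fails to give quadratic convergence on a regular semialgebraic problem?
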